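\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem}{Problem Statement}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Qr}{Q_{\mathrm r}}
\newcommand{\Qt}{Q_{\mathrm t}}
\newcommand{\RL}{R_{\mathrm{LEA}}}
\newcommand{\RS}{R_{\mathrm{SEA}}}

\title{Timely Throughput of Linear Coded Computing\\ beyond the Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cloud workers alternate between fast and slow periods, while the requests they serve carry deadlines. In the two-state Markov model of Yang, Pedarsani and Avestimehr, the Lagrange Estimate-and-Allocate (LEA) strategy maximizes the fraction of deadlines met among strategies that wait for a worst-case recovery threshold. We remove this restriction and allow every data-independent linear encoding and every exact decoder. We assume arbitrary polynomial requests of fixed degree $D\ge2$, bounded loads, transition probabilities bounded away from $0$ and $1$, and a dataset that exceeds by $\Omega(n)$ chunks what the $n$ workers can finish when all are slow. We prove that the optimal throughput exceeds an explicit quantity by at most $O(\log^D n/\sqrt n)$, and that this power of $n$ cannot be improved in general. With storage of $r\ge C_0\log^2 n$ chunks per worker, our \emph{Split-Estimate-and-Allocate (SEA)} strategy comes within $O(\log^D n/\sqrt n+\sqrt{(\log n)/r})$ of the optimum with high probability. It encodes once and does not know the Markov chains. Its throughput is almost surely at least that of LEA, and on some networks it tends to $1$ while that of LEA tends to $0$.
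\end{abstract}

\section{Introduction}

The speed of a cloud machine can change by an order of magnitude from one period to the next. For a service with deadlines, a late result is as useless as a lost one. Coded computing protects such a service by storing linear combinations of the data at the workers, so that the answer can be decoded without hearing from all of them.

Yang, Pedarsani and Avestimehr \cite{ypa} modeled each worker as an unknown two-state Markov chain. They asked for the largest \emph{timely computation throughput}, the long-run fraction of requests completed on time. Their main result \cite[Theorem 5.1]{ypa} is that LEA attains this optimum. The proof counts a round as successful only when the number of returned results reaches the recovery threshold of the code, that is, when \emph{every} set of that size would be decodable. The master, however, only needs to decode the set that actually arrives. Under this weaker requirement LEA is not optimal: in the first simulation scenario of \cite{ypa}, its throughput is at most $0.5$, while more than $0.79$ is achievable with the same storage (Section~\ref{sec:problem}).

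Our goal is to find the optimal throughput over all linear encodings and all exact decoders. The main difficulty is the precision required of the converse. Throughput typically falls from near $1$ to near $0$ as the number $k$ of data chunks crosses a window of width about $\sqrt n$. Knowing the best ratio $k/n$ up to $o(1)$ therefore says nothing inside this window. One has to compare success probabilities of arbitrary codes at the same $n$ and $k$. A second difficulty is that the best code depends on the states of the workers, although the data are encoded once, before anything is known about the chains.

Our contributions are as follows. In this summary the degree $D\ge 2$ and the loads are fixed, the transition probabilities are bounded away from $0$ and $1$, and $k$ exceeds the total load of $n$ slow workers by $\Omega(n)$.
\begin{itemize}
\item We define a quantity $R_D$ by one change in the throughput formula of LEA: a result that is certain to arrive counts $D$ times. For every storage size, the optimal throughput is at most $R_D+O(\log^Dn/\sqrt n)$ (Theorem~\ref{thm:upper}).
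\item For storage $r\ge C_0\log^2n$, SEA does at least as well as LEA, and with high probability it is within $O(\log^Dn/\sqrt n+\sqrt{(\log n)/r})$ of the optimum. Over $M$ rounds, learning costs a further $O(\sqrt{n/M})$ in expectation (Theorem~\ref{thm:main}).
\item For identical workers, outside degenerate cases, we obtain a Gaussian formula for $R_D$ and a criterion for when LEA is near-optimal (Corollary~\ref{cor:gauss}). We also give instances that require the terms $n^{-1/2}$ and $\sqrt{n/M}$ (Proposition~\ref{prop:tight}).
\end{itemize}

To prove the converse, we show that a decodable set must span the data in a certain matroid. A spanning set that falls short of the weighted threshold has many components, and each of them can be broken by slowing at most $D-1$ workers. A random-ordering argument shows that a broken outcome rarely has many small repairs. Counting pairs of spanning and broken outcomes in two ways then bounds the probability of decoding below the threshold.

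\subsection{Related Prior Work}

\textbf{Scheduling with Deadlines:} The closest work is \cite{ypa}. We use its model, its empirical estimates, and its reduction of load allocation to sorting. Its successor \cite{dark} treats context-dependent workers as a bandit problem and proves sublinear regret. There too, the benchmark uses one Lagrange code and waits for its threshold.

\textbf{Coded Computing:} Yu et al.\ \cite{lcc} introduced Lagrange coding and proved that its worst-case threshold is optimal among linear encodings. As in their converse, we use a multilinear request and a dataset that cannot be told apart from zero. The idea of combining uncoded and coded work appears in \cite{tandon,das}, and that of running several short Lagrange codes in parallel appears in \cite{pcr}. Encodings that depend on the data \cite{rudow} lie outside our model. Finite-length gaps to MDS codes have been studied for linear computations \cite{polar}, and approximate recovery under stragglers in \cite{moradi,moradi2}. We know of no published converse of the above precision for exact nonlinear computation.

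\textbf{Combinatorial Tools:} Our matroid comes from the Edmonds--Rota construction \cite[Section 11.1]{oxley}. Duplicating an element before applying a partition theorem is a device from rigidity theory \cite{ly}. Lemma~\ref{lem:ppz} is a biased form of the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{ppz}, and its proof follows theirs.

\section{System Model}

\subsection{Computation Model}

There are a master, $n\ge2$ workers, and data chunks $X_1,\dots,X_k$ in a vector space $\mathbb V$ over a field $\mathbb F$. In round $m$ the master receives a polynomial $f_m$ of degree at most $D$ and must obtain $f_m(X_1),\dots,f_m(X_k)$ by the deadline $d$. We assume $\dim\mathbb V\ge D\ge2$.

Each worker stores at most $r$ chunks $\tilde X_v=\sum_j a_{v,j}X_j$, where the vectors $a_v\in\mathbb F^k$ do not depend on the data. In every round the master selects some stored chunks at each worker. Their number is the worker's \emph{load}. The worker evaluates $f_m$ on them and returns the results together once all are finished.

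A set $S$ of results of the current round is \emph{decodable} if any two datasets that agree on $(f_m(\tilde X_v))_{v\in S}$ also agree on $(f_m(X_j))_{j\le k}$. Thus the decoder may be nonlinear and may depend on $f_m$.

\subsection{Network Model}

In each round a worker is good or bad. By the deadline it can finish $\ell_g$ evaluations if good and $\ell_b$ if bad, where $0\le\ell_b<\ell_g\le r$ are known integers. The states follow independent stationary Markov chains. Worker $i$ is good with probability $\theta_{i,g}$ after a good round and $\theta_{i,b}$ after a bad one. These unknown numbers lie in $[\delta,1-\delta]$ for some $\delta>0$.

As in \cite{ypa}, the master learns the state vector $s(m)$ at the end of round $m$. For convenience it also sees $s(0)$. Let $\pi$ be the stationary law, and put $p(s)=(\theta_{i,s_i})_{i\le n}$. We write $\PP_p$ for the law under which worker $i$ is good with probability $p_i$, independently of the others. Let $Z_G$ be the number of good workers in $G\subseteq[n]$.

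If $k\le n\ell_b$, uncoded computation always succeeds. If $k>n\ell_g$, no strategy can even serve the request $f(X)=X$. We therefore assume
\[
\kappa\triangleq k-n\ell_b\ge1,\qquad k\le n\ell_g,\qquad |\mathbb F|\ge n\ell_g .
\]
Unless stated otherwise, $c$, $C$ and $C_0$ are positive constants depending only on $D,\ell_g,\delta$. The values of $c$ and $C$ may change from line to line. Logarithms are natural.

\subsection{Problem Formulation}\label{sec:problem}

A strategy consists of an encoding and a rule that selects chunks using past states, the requests and private randomness. Let $N_m$ indicate that the results returned on time in round $m$ are decodable, and let $\bar N_M=\frac1M\sum_{m\le M}N_m$.

\begin{definition}[Optimal Timely Computation Throughput]
We set
\[
R^*=\sup_{\text{strategies}}\ \inf_{(f_m)}\ \EE\Big[\limsup_{M\to\infty}\bar N_M\Big],
\]
where the strategies may depend on the transition probabilities.
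\end{definition}

\begin{problem}
Determine $R^*$, and approach it with a strategy that does not know the transition probabilities.
\end{problem}

Let $K^*=D(k-1)+1$. For $\omega\in\{1,D\}$, define
\begin{gather*}
W^{\omega}_G=\ell_gZ_G+\omega\,\ell_b(n-|G|),\\
H_\omega(p)=\max_{G\subseteq[n]}\PP_p(W^\omega_G\ge K^*),\qquad
R_\omega=\sum_s\pi(s)H_\omega(p(s)).
\end{gather*}
LEA gives load $\ell_g$ to a set $G$ and load $\ell_b$ to the rest, and decodes when $K^*$ results have arrived. By \cite{ypa}, its throughput is $\RL=R_1$ when $nr\ge Dk-1$. For smaller $r$ it uses repetition, with threshold $nr-\lfloor nr/k\rfloor+1\le K^*$, so that $\RL\ge R_1$.

We abbreviate $W_G=W_G^D$ and record two facts. First, for $G\neq\emptyset$ and $p\in[\delta,1-\delta]^n$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:atom}
\max_z\PP_p(Z_G=z)\le C/\sqrt{|G|}.
\end{equation}
Second, since $K^*-Dn\ell_b=D(\kappa-1)+1\ge\kappa$,
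\begin{equation}\label{eq:size}
W_G\ge K^*\ \text{ is possible only if }\ |G|\ge\kappa/\ell_g .
\end{equation}

\textbf{Example.} The first simulation scenario of \cite{ypa} has $n=15$, $k=50$, $D=2$, $\ell_b=3$, $\ell_g=r=10$, $\theta_{i,g}=0.8$ and $\theta_{i,b}=0.2$. LEA needs $99$ results, hence at least $8$ good workers. The number of good workers is $\mathrm{Bin}(15,\frac12)$, so $\RL\le\frac12$. Instead, let each worker store three uncoded chunks of its own together with the five remaining chunks. In each round, one worker evaluates all eight of its chunks and the others evaluate their own three. Choosing a previously good worker whenever there is one gives throughput at least $0.8(1-2^{-15})>0.79$.

\section{Split-Estimate-and-Allocate (SEA) Strategy}

A worker with load $\ell_b$ is never late, so SEA gives it uncoded chunks. If $u$ chunks are handled in this way, a Lagrange code for the others needs only $K^*-Du$ results. This explains the weight $D$ in $W_G$. Since $u$ and the set of lightly loaded workers change from round to round, the stored data must support many different splits. Throughout this section $r\ge C_0\log^2n$, with $C_0$ sufficiently large.

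\subsection{Data Encoding in SEA}

To encode a \emph{batch} $I\subseteq[k]$ by Lagrange coding \cite{lcc}, take a polynomial of degree less than $|I|$ that passes through the chunks $X_j$, $j\in I$. Evaluate it at $n\ell_g$ distinct points and give $\ell_g$ values to each worker. By interpolation, any $D(|I|-1)+1$ results determine $f_m(X_j)$ for all $j\in I$. We call this number the threshold of the batch.

\textbf{Coded chunks.} Let $\Delta=2^h$, with $h\ge0$ the least integer such that $\Delta\ge4\ell_gk/r$. Then $\Delta\le k$ and $\Delta\le C(1+n/r)$. SEA encodes the batch $[k]$, and the \emph{small batches} and \emph{tails}
\[
I_j=\{2^j,\dots,2^{j+1}-1\}\quad(0\le j<h),\qquad
J_a=\{(a+1)\Delta,\dots,k\}\quad(1\le a+1\le k/\Delta).
\]
This takes at most $\ell_g(1+h+k/\Delta)\le r/2$ chunks per worker.

Suppose $\Delta\le\kappa$ and $0\le u\le n\ell_b$. Write $u=a\Delta+u'$ with $0\le u'<\Delta$. Let $U_u$ consist of $\{\Delta,\dots,(a+1)\Delta-1\}$ and of those $I_j$ for which $2^j$ occurs in the binary expansion of $u'$. Then $|U_u|=u$ and $U_u\subseteq[2u]$. Since $(a+1)\Delta\le u+\kappa\le k$, the complement of $U_u$ is the disjoint union of $J_a$ and the other small batches. For instance, if $\Delta=4$, then $U_6=\{2,\dots,7\}$, which leaves $\{1\}$ and $\{8,\dots,k\}$.

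\textbf{Uncoded chunks.} Each worker has $\ell_b$ \emph{slots}. Each slot independently puts each $j\in[k]$ on its list with probability $\min(1,\zeta/j)$, where $\zeta=20\log(n\ell_g)$. The worker stores the listed chunks. If its lists have more than $r/2$ entries in total, they are emptied instead.

Given $G\subseteq[n]$, let $u=\ell_b(n-|G|)$. We call $G$ \emph{matched} if the $u$ slots of the workers outside $G$ can be assigned distinct elements of $U_u$ from their lists.

\subsection{Load Allocation in SEA}

The master keeps two estimates of each transition probability: the empirical frequency $\hat\theta$ and a \emph{working estimate} $\tilde\theta$. Both equal $1/2$ until there is an observation. In round $m$, let $\hat p$ and $\tilde p$ be the resulting estimates of $p(s(m-1))$. Ties are broken by a fixed rule. Each round has four phases.

\textbf{(1) Load Assignment Phase:} The master prepares up to two plans. The \emph{LEA plan} uses the batch $[k]$ and the loads that attain $H_1(\hat p)$.

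For the \emph{split plan}, let $G$ attain $H_D(\tilde p)$. This plan is available if $\Delta\le\kappa$ and $G$ is matched. The workers outside $G$ evaluate $U_u$ according to the matching. Put $\lambda=2\log n$ and $m_j=D2^j/\ell_g$. Each small batch $I_j$ outside $U_u$ in turn receives a group of unused workers of $G$. Workers are added one at a time until the sum of their $\tilde p_i$ is at least
\[
\big(\sqrt{m_j}+2\sqrt\lambda\big)^2,
\]
in which case the group is \emph{complete}, or until $G$ is exhausted. The remaining workers of $G$ serve the tail $J_a$. Every worker of $G$ evaluates its $\ell_g$ chunks of its batch.

A plan \emph{succeeds} if each of its coded batches reaches its threshold. The master runs the available plan with the larger success probability under $\PP_{\hat p}$.

\textbf{(2) Local Computation Phase:} The workers evaluate $f_m$ on the selected chunks.

\textbf{(3) Aggregation and Observation Phase:} The master interpolates each batch that has reached its threshold and records $s(m)$.

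\textbf{(4) Update Phase:} The master updates each $\hat\theta$. It resets $\tilde\theta$ to $\hat\theta$ if they differ by more than $1/n$.

\smallskip
The assignment takes polynomial time. Among sets $G$ of a given size, the workers with the largest probabilities make $Z_G$ stochastically largest, so only $n+1$ sets need to be compared, as in \cite{ypa}. The law of each $Z_G$ is found by convolution, and the slots are assigned by bipartite matching.

\section{Upper Bound on the Timely Computation Throughput}

In this section the request is $f^\times$, the product of the first $D$ coordinates. Call a worker \emph{risky} if its load lies in $(\ell_b,\ell_g]$. We prove the following bound for a single round.

\begin{theorem}\label{thm:round}
Let $p\in[\delta,1-\delta]^n$. For every linear encoding and every selection of chunks whose set of risky workers is $G$,
\[
\PP_p(\text{the timely results are decodable for }f^\times)\le\PP_p(W_G\ge K^*)+\frac{C\log^Dn}{\sqrt\kappa}.
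\]
\end{theorem}

Results with $a_v=0$ carry no information, and extra results preserve decodability. So we may assume that all $a_v$ are nonzero, that each worker outside $G$ always delivers exactly $\ell_b$ results, and that each worker in $G$ delivers $\ell_g$ results if good and none if bad. The $u=\ell_b(n-|G|)$ results from outside $G$ are called \emph{safe}. For $x\subseteq G$, let $S(x)$ be the set of results received when $x$ is the set of good risky workers, and let $P(x)$ be the probability of this outcome.

\subsection{Structure of Decodable Sets}

Adjoin to the results a set $T$ of $k$ new elements, called \emph{targets}, whose vectors $a_t$ are the unit vectors $e_1,\dots,e_k$. For a set $A$ of results and targets, let $\dim A$ be the dimension of the linear span of its vectors, and put
\[
\varphi(A)=D(\dim A-1)+1 .
\]
This function is integer-valued, nondecreasing and submodular. Hence the sets $B$ with $|A|\le\varphi(A)$ for all nonempty $A\subseteq B$ are the independent sets of a matroid \cite[Section 11.1]{oxley}. We write $\rk$ and $\cl$ for its rank and closure, and say ``linear'' whenever we mean the vectors themselves. Singletons are independent, and so is $T$. If $\Gamma$ is a circuit and $v\in\Gamma$, then $|\Gamma|>\varphi(\Gamma)\ge\varphi(\Gamma-v)\ge|\Gamma|-1$. Therefore
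\begin{equation}\label{eq:circuit}
|\Gamma-v|=\varphi(\Gamma-v)=\varphi(\Gamma).
\end{equation}

The \emph{components} of a set are the connected components of the matroid restricted to it. We use their standard properties \cite[Chapter 4]{oxley}. They form the finest partition of the set over which rank is additive, and deleting elements can only refine them. Every subset $A$ satisfies $\rk A=\sum_Q\rk(A\cap Q)$. In particular, an element of a component $Q$ lies in $\cl A$ if and only if it lies in $\cl(A\cap Q)$.

We also use the Rado--Horn theorem \cite{horn,rado}: a finite family of vectors can be partitioned into $D$ linearly independent subfamilies if and only if $|A|\le D\dim A$ for every subfamily $A$.

\begin{lemma}\label{lem:span}
If $S$ is decodable for $f^\times$, then $T\subseteq\cl S$.
\end{lemma}

\begin{proof}
Suppose $t\in T\setminus\cl S$. Let $B$ be a basis of $S$, so that $B+t$ is independent. In the family consisting of $B$ and $D$ copies of $t$, every nonempty subfamily $A$ has size at most $\varphi(A)+D-1=D\dim A$. So the family splits into $D$ linearly independent parts, each containing exactly one copy of $t$. This partitions $B$ into linearly independent sets $B_1,\dots,B_D$, none of which has $a_t$ in its linear span.

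Let $v\in S\setminus B$, and let $\Gamma\subseteq B+v$ be its circuit. By \eqref{eq:circuit} and the pigeonhole principle, some $B_i$ contains $\dim\Gamma$ elements of $\Gamma$. Hence $a_v$ lies in the linear span of $B_i$.

Choose linear functionals $\psi_i$ that vanish on $B_i$ and satisfy $\psi_i(a_t)=1$. Let the first $D$ coordinates of $X_j$ be $\psi_1(e_j),\dots,\psi_D(e_j)$. Then $f^\times(\tilde X_v)=\prod_i\psi_i(a_v)=0$ for all $v\in S$, while $f^\times$ equals $1$ on the chunk corresponding to $t$. Comparing with the zero dataset shows that $S$ is not decodable.
\end{proof}

\begin{lemma}\label{lem:rank}
Every component $Q$ of any set satisfies $\rk Q=\varphi(Q)$.
\end{lemma}

\begin{proof}
Let $B$ be a basis of $Q$. Call a nonempty $A\subseteq B$ \emph{tight} if $|A|=\varphi(A)$. Singletons are tight. If two tight sets $A,A'$ intersect, then
\[
|A\cup A'|\ge\varphi(A)+\varphi(A')-\varphi(A\cap A')\ge\varphi(A\cup A'),
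\]
so their union is tight. Thus the maximal tight sets partition $B$. By \eqref{eq:circuit}, each $v\in Q\setminus B$ lies in both the closure and the linear span of one of these parts. Attaching each $v$ to its part partitions $Q$ into sets whose ranks sum to $\rk Q$. Since $Q$ is connected, there is only one part. Hence $|B|=\varphi(B)=\varphi(Q)$.
\end{proof}

Call $x\subseteq G$ \emph{spanning} if $T\subseteq\cl S(x)$. For such an $x$ and a component $Q$ of $S(x)\cup T$, write $\Qr=Q\setminus T$ and $\Qt=Q\cap T$. Then $\Qt\subseteq\cl\Qr$, and Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:comp}
|\Qr|\ge\rk Q\ge D|\Qt|-(D-1).
\end{equation}
Call $Q$ \emph{lean} if it contains no safe result and $|\Qr|<D|\Qt|$. Let $w$ be the least integer with $\ell_gw+Du\ge K^*$, so that $W_G\ge K^*$ is equivalent to $Z_G\ge w$.

\begin{lemma}\label{lem:lean}
A spanning $x$ with $|x|=z<w$ has at least $(w-z)/D$ lean components.
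\end{lemma}

\begin{proof}
Let $u_Q$ be the number of safe results in $Q$, and put $g_Q=D|\Qt|-|\Qr|-(D-1)u_Q$. By \eqref{eq:comp}, $g_Q\le(D-1)(1-u_Q)$. So $g_Q\le D-1$ always, and $g_Q>0$ only if $Q$ is lean. On the other hand, $\ell_g(w-1)+Du\le Dk-D$, and therefore
\[
\sum_Qg_Q=Dk-\ell_gz-Du\ge D+\ell_g(w-1-z)\ge w-z.\qedhere
\]
\end{proof}

A set $E\subseteq x$ \emph{breaks} $Q$ if the closure of $\Qr$ no longer contains $\Qt$ once the results of the workers in $E$ are deleted. A \emph{cut} of $Q$ is an inclusion-minimal breaking set of size at most $D-1$. Cuts are nonempty.

\begin{lemma}\label{lem:cuts}
If $Q$ is lean, then $\sum_{E\text{ cut of }Q}|\Qr|^{-|E|}\ge(D^2\ell_g)^{-(D-1)}$.
\end{lemma}

\begin{proof}
Extend $\Qt$ to a basis $\Qt\cup B$ of $Q$ with $B\subseteq\Qr$, and let $A=\Qr\setminus B$. By \eqref{eq:comp} and leanness, $0\le|\Qr|-\rk Q\le D-2$. Hence
\[
|\Qt|\le|A|\le|\Qt|+D-2 .
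\]
If $F\subseteq\Qr$ has $\Qt\subseteq\cl F$, then $B\cup(F\cap A)$ has rank $|B|+|\Qt|$, so $|F\cap A|\ge|\Qt|$.

Let $O\subseteq x$ be the set of workers that own results in $A$. Then $|O|\ge|\Qt|/\ell_g\ge|\Qr|/(D\ell_g)$. Put $b=\min(|O|,D-1)$. Deleting any $b$ workers of $O$ removes all of $A$ or at least $D-1$ of its elements. In either case fewer than $|\Qt|$ remain, so every $b$-subset of $O$ contains a cut. A uniformly random $b$-subset contains a given $E$ with probability at most $(b/|O|)^{|E|}\le(D^2\ell_g/|\Qr|)^{|E|}$. The union bound completes the proof.
\end{proof}

\subsection{Success Probability of One Round}

We next bound the ways in which a broken outcome can be repaired. Let $y\subseteq G$ and $t\in T\setminus\cl S(y)$. For $i\in G\setminus y$, let $\nu_i(y,t)$ be the least size of a set $A\subseteq y+i$ with $t\in\cl S(A)$, or $\infty$ if there is none. Any such $A$ contains $i$. Define
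\[
\sigma(y,t)=\sum_{i\in G\setminus y}\frac1{\nu_i(y,t)} .
\]

\begin{lemma}\label{lem:ppz}
For every target $t$, we have $\sum_{y:\,t\notin\cl S(y)}P(y)\,e^{\delta\sigma(y,t)}\le1$.
\end{lemma}

\begin{proof}
Fix an ordering of $G$, and build a random set $A$ by scanning the workers in this order. Worker $i$ is \emph{blocked} if $t\in\cl S(A+i)$ for the current $A$. A blocked worker is skipped, and any other worker is added with probability $p_i$.

Let $t\notin\cl S(y)$. In the run that produces $y$, no member of $y$ is blocked. If $\beta(y)$ workers are blocked in this run, its probability is
\[
P(y)\prod_{i\text{ blocked}}(1-p_i)^{-1}\ge P(y)e^{\delta\beta(y)}.
\]
These probabilities sum to at most $1$. Now choose the ordering uniformly at random. A worker $i\notin y$ is blocked whenever it comes last in a fixed set attaining $\nu_i(y,t)$, which happens with probability $1/\nu_i(y,t)$. So the mean of $\beta(y)$ is at least $\sigma(y,t)$, and Jensen's inequality gives the claim.
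\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:span}, it suffices to bound the probability that the outcome is spanning and $Z_G<w$. A spanning outcome has at least $k$ results, so we may assume $|G|\ge\kappa/\ell_g$.

Fix $z<w$, and let $q_z$ be the probability of a spanning outcome of size $z$. Consider the triples $(x,Q,E)$ in which $x$ is such an outcome, $Q$ is a lean component, and $E$ is a cut of $Q$. Give the triple weight $P(x)|\Qr|^{-|E|}$. By Lemmas~\ref{lem:lean} and~\ref{lem:cuts}, the total weight $\Sigma_z$ satisfies
\begin{equation}\label{eq:lower}
\Sigma_z\ge c\,(w-z)\,q_z .
\end{equation}

We now group the triples by $y=x\setminus E$. Note that $z-D<|y|<z$ and $P(x)\le\delta^{-(D-1)}P(y)$. In each component of $S(y)\cup T$ that has a target outside $\cl S(y)$, call the first such target a \emph{leader} of $y$. Each of these components contributes at least $1$ to $\rk(S(y)\cup T)-\rk S(y)$. If $y$ comes from a triple, this difference is at most $\rk S(x)-\rk S(y)\le(D-1)\ell_g$. So such a $y$ has at most $(D-1)\ell_g$ leaders.

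Since $E$ breaks $Q$, some target of $Q$ lies outside $\cl(S(y)\cap Q)$, and hence outside $\cl S(y)$. Its component in $S(y)\cup T$ is contained in $Q$. Therefore $Q$ contains a leader $t$ of $y$. The data $(y,t,E)$ determine the triple, because $x=y\cup E$ and $Q$ is the component of $t$.

Let $i\in E$. By minimality, $E-i$ does not break $Q$. So $t$ lies in the closure of the results in $\Qr$ owned by workers of $y+i$, and at most $|\Qr|$ workers own these results. Thus $\nu_i(y,t)\le|\Qr|$, and
\[
|\Qr|^{-|E|}\le\prod_{i\in E}\frac1{\nu_i(y,t)} .
\]
For fixed $y$ and $t$, the right side sums over all $E$ with $1\le|E|\le D-1$ to at most $(1+\sigma(y,t))^{D-1}$. Let $\sigma^*(y)$ be the maximum of $\sigma(y,t)$ over targets $t\notin\cl S(y)$, or $0$ if there are none. We have shown that
\begin{equation}\label{eq:upper}
\Sigma_z\le C\sum_{y:\ z-D<|y|<z}P(y)\,(1+\sigma^*(y))^{D-1}.
\end{equation}

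Put $\Lambda=(D+1)\delta^{-1}\log n$. By Lemma~\ref{lem:ppz}, the outcomes with $\sigma^*>\Lambda$ have probability at most $ke^{-\delta\Lambda}\le\ell_gn^{-D}$. Since $\sigma^*\le n$, they contribute at most $C/n$ to \eqref{eq:upper}. By \eqref{eq:atom}, the others contribute at most $C(1+\Lambda)^{D-1}/\sqrt\kappa$. As $\kappa\le n\ell_g$, comparison with \eqref{eq:lower} gives
\[
q_z\le\frac{C\log^{D-1}n}{(w-z)\sqrt\kappa}.
\]
At most $n+1$ values of $z$ occur, and summing over them gives $C\log^Dn/\sqrt\kappa$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every storage size $r\ge\ell_g$,
\[
R^*\le R_D+\frac{C\log^Dn}{\sqrt\kappa}.
\]
This holds even if the master may choose a new linear encoding in every round.
\end{theorem}

\begin{proof}
Take $f_m=f^\times$ for all $m$. Condition on the past and on the private randomness. By Theorem~\ref{thm:round}, the conditional mean of $N_m$ is at most $H_D(p(s(m-1)))+C\log^Dn/\sqrt\kappa$. The strong law for bounded martingale differences and the ergodic theorem for the irreducible chain $s(m)$ give the stated bound on $\limsup\bar N_M$ almost surely.
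\end{proof}

\section{Near-Optimality of SEA}

Let $\RS=\liminf_M\bar N_M$ under SEA. The following is our main theorem.

\begin{theorem}\label{thm:main}
In the model of Section 2, let $r\ge C_0\log^2n$, and put
\[
\varepsilon=\frac{\log^Dn+\sqrt{(n/r)\log n}}{\sqrt\kappa}.
\]
Then $|R^*-R_D|\le C\varepsilon$. Moreover, for every sequence of requests, SEA satisfies:
\begin{enumerate}
\item[(i)] $\RS\ge\RL$ almost surely;
\item[(ii)] $\RS\ge R^*-C\varepsilon$ with probability at least $1-4/n^2$;
\item[(iii)] $\EE\bar N_M\ge R^*-C\varepsilon-C\sqrt{n/M}$ for every $M\ge1$.
\end{enumerate}
\end{theorem}

If $\kappa=\Omega(n)$, then $\varepsilon=O(\log^Dn/\sqrt n+\sqrt{(\log n)/r})$, which tends to $0$ as $n\to\infty$. The proof uses three lemmas, proved in Appendices~\ref{app:match}--\ref{app:est}. The first two assume $\Delta\le\kappa$.

\begin{lemma}\label{lem:match}
Every fixed $G$ is matched with probability at least $1-4/n^3$ over the random lists.
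\end{lemma}

\begin{lemma}\label{lem:split}
There is $\tau\le C(\sqrt{\Delta\log n}+\log^2n)$ such that, if $G$ is matched, the split plan succeeds under $\PP_{\tilde p}$ with probability at least $\PP_{\tilde p}(W_G\ge K^*+\tau)-C/n$.
\end{lemma}

\begin{lemma}\label{lem:est}
Let $\chi_m$ be the Euclidean norm of the errors of the $2n$ estimates $\hat\theta$ in round $m$. Then $\chi_m\to0$ almost surely, and $\EE\chi_m\le C\sqrt{n/m}$. With $p=p(s(m-1))$, the total variation distance from $\PP_p$ is at most $C\chi_m$ for $\PP_{\hat p}$, and at most $C\chi_m+C/\sqrt n$ for $\PP_{\tilde p}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_m$ be the probability that the plan run in round $m$ succeeds, given the lists and the past. Success implies $N_m=1$. By the strong law for martingale differences, $\RS\ge\liminf_M\frac1M\sum_{m\le M}\rho_m$ almost surely.

Under $\PP_{\hat p}$, the chosen plan succeeds with probability at least $H_1(\hat p)$. A change of law alters each probability, and hence each $H_\omega$, by at most the total variation distance. So $\rho_m\ge H_1(p)-C\chi_m$, and the ergodic theorem gives $\RS\ge R_1$. Since $nr\ge Dk$ for large $C_0$, we have $R_1=\RL$. This proves (i).

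If $\Delta>\kappa$, then $\varepsilon\ge c$ and the remaining claims are trivial. Assume $\Delta\le\kappa$, and let $G_m$ be the set chosen for the split plan in round $m$. By \eqref{eq:atom} and \eqref{eq:size},
\[
\PP_p(K^*\le W_{G_m}<K^*+\tau)\le C(\tau+1)/\sqrt\kappa\le C\varepsilon .
\]
Recall that $G_m$ attains $H_D(\tilde p)$. If $G_m$ is matched, Lemmas~\ref{lem:split} and~\ref{lem:est} therefore show that the split plan succeeds under $\PP_p$ with probability at least $H_D(p)-C\varepsilon-C\chi_m$. Choosing between the plans under $\PP_{\hat p}$ loses at most a further $C\chi_m$. Thus
\begin{equation}\label{eq:rho}
\rho_m\ge H_D(p)-C\varepsilon-C\chi_m-\mathbf 1\{G_m\text{ is not matched}\}.
\end{equation}
The set $G_m$ depends only on the states, which are independent of the lists. Taking expectations in \eqref{eq:rho}, and using Lemmas~\ref{lem:match} and~\ref{lem:est} and stationarity, gives
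\[
\EE\bar N_M\ge R_D-C\varepsilon-C\sqrt{n/M}.
\]
Together with Theorem~\ref{thm:upper}, this proves (iii).

Since $\hat\theta$ converges, the working estimates are almost surely reset only finitely often. From then on $G_m=G(s(m-1))$, for a random map $G(\cdot)$ that is independent of the lists. Let $\beta=\sum_s\pi(s)\mathbf 1\{G(s)\text{ is not matched}\}$. By \eqref{eq:rho} and the ergodic theorem,
\[
\RS\ge R_D-C\varepsilon-\beta\quad\text{almost surely}.
\]
Lemma~\ref{lem:match} gives $\EE\beta\le4/n^3$. Hence $R^*\ge R_D-C\varepsilon$, and $\PP(\beta>1/n)\le4/n^2$. With Theorem~\ref{thm:upper}, these give $|R^*-R_D|\le C\varepsilon$ and (ii).
\end{proof}

\section{Comparison with LEA and Tightness}

\subsection{Identical Workers}

For identical workers, $R_D$ has a normal approximation of the kind familiar from channel coding \cite{ppv}. Fix a common chain with parameters $\theta_g,\theta_b$ and stationary probabilities $\pi_g,\pi_b$. In this subsection constants may depend on the chain. Consider two consecutive states of one worker, the first being $s$. Let $Y=D\ell_b$ if $\ell_g\theta_s<D\ell_b$. Otherwise let $Y=\ell_g$ if the second state is good, and $Y=0$ if it is bad. Put
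\[
\mu_\omega=\sum_{s\in\{g,b\}}\pi_s\max(\omega\ell_b,\ell_g\theta_s),\qquad\text{so that }\EE Y=\mu_D .
\]

\begin{corollary}\label{cor:gauss}
Suppose $\ell_g\theta_s\ne D\ell_b$ for both states, and $\ell_g\theta_s>D\ell_b$ for at least one. Then, with $\Phi$ the standard normal distribution function,
\[
\Big|R_D-\Phi\Big(\frac{n\mu_D-Dk}{\sqrt{n\operatorname{Var}Y}}\Big)\Big|\le\frac C{\sqrt\kappa}.
\]
For $r\ge C_0\log^2n$, the same formula gives $R^*$ up to $C\varepsilon$. Furthermore:
\begin{enumerate}
\item[(a)] If $\ell_g\theta_s>D\ell_b$ for both states, then $\RL\ge R^*-C\log^Dn/\sqrt\kappa$ for every $r\ge\ell_g$.
\item[(b)] Otherwise $\max(\mu_1,D\ell_b)<\mu_D$. Let $n\to\infty$ with $r\ge C_0\log^2n$, and let $Dk/n$ tend to a point strictly between these two numbers. Then $\RL\to0$, while $\RS\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix the previous state vector, and let $G^\circ=\{i:\ell_gp_i>D\ell_b\}$. We claim that for every $G$ the event $W_G\ge K^*>W_{G^\circ}$ has probability at most $C/\sqrt\kappa$. By \eqref{eq:size}, we may assume $|G|\ge\kappa/\ell_g$.

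The difference $\Xi=W_G-W_{G^\circ}$ is a sum of $j=|G\triangle G^\circ|$ independent bounded integer variables, each with mean at most $-c$. Hoeffding's inequality gives $\PP(\Xi>0)\le e^{-cj}$, and so $\EE\Xi_+\le Cje^{-cj}\le C$. If $j\ge\kappa/(2\ell_g)$, the first bound proves the claim. Otherwise $|G\cap G^\circ|\ge\kappa/(2\ell_g)$. Given the states in $G\triangle G^\circ$, the event confines $Z_{G\cap G^\circ}$ to at most $\Xi_+$ values, and \eqref{eq:atom} proves the claim.

Averaging over the previous state shows that $R_D$ is within $C/\sqrt\kappa$ of $\PP(W_{G^\circ}\ge K^*)$. Under this average, $W_{G^\circ}$ is a sum of $n$ independent copies of $Y$. The Berry--Esseen theorem gives the formula, and Theorem~\ref{thm:main} transfers it to $R^*$.

In case (a), $G^\circ=[n]$ and $W_{[n]}=W^1_{[n]}$. So $R_D\le R_1+C/\sqrt\kappa$, and Theorem~\ref{thm:upper} applies.

In case (b), the state with $\ell_g\theta_s<D\ell_b$ gives $\mu_1<\mu_D$, and the other state gives $D\ell_b<\mu_D$. Along the stated sequence $\kappa=\Theta(n)$, so $R_D\to1$, and Theorem~\ref{thm:main} gives $\RS\to1$ in probability. For every $G$, the mean of $W^1_G$ given the previous state is at most $\sum_i\max(\ell_b,\ell_gp_i)$. This sum divided by $n$ tends to $\mu_1$ in probability. Hoeffding's inequality, whose bound is uniform in $G$, gives $R_1\to0$.
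\end{proof}

\subsection{Tightness of the Error Terms}

The next proposition is proved in Appendix~\ref{app:tight}. Part (a) shows that the power $-1/2$ in Theorem~\ref{thm:upper} cannot be improved in general. Part (b) shows that the learning term in Theorem~\ref{thm:main} has the right order for $n\le M\le cn^2/\log^4n$.

\begin{proposition}\label{prop:tight}
Let $D=2$, $\delta=1/4$, $n=4j$ and $r\ge\ell_g$.
\begin{enumerate}
\item[(a)] If $\ell_b=0$, $\ell_g=2$, $k=2j$ and all transition probabilities are $1/2$, then $R^*\ge R_D+c/\sqrt n$.
\item[(b)] Let $\ell_b=1$, $\ell_g=4$, $k=5j$ and $M\ge n$. For every strategy there are transition probabilities such that, on the requests $f^\times$,
\[
\EE\bar N_M\le R^*-c\sqrt{n/M}+C\log^2n/\sqrt n .
\]
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have bounded the timely computation throughput of all linear encodings under all exact decoders. When $\kappa=\Omega(n)$, SEA approaches this bound with $O(\log^2n)$ stored chunks per worker and no prior knowledge of the chains. The guarantees are additive, and they are informative only for large systems with $\kappa\gg\log^{2D}n$. We do not know whether the logarithms in the converse can be removed, or whether the dependence of SEA on $r$ is optimal. For bounded storage the upper bound still holds, but we have matched it only in the case of Corollary~\ref{cor:gauss}(a).

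\appendix

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

The expected total length of a worker's lists is at most $\ell_b\zeta(1+\log k)\le r/12$. By the Chernoff bound, the length exceeds $r/2$ with probability at most $2^{-r/2}\le n^{-4}$. So the probability that some worker's lists are emptied is at most $n^{-3}$.

Now consider the lists before emptying. The case $u=0$ is trivial. Since $U_u\subseteq[2u]$, each slot lists each element of $U_u$ independently with probability at least $\min(1,\zeta/(2u))$. If this minimum is $1$, a matching exists. Otherwise, by Hall's theorem, the absence of a matching gives $a\geq1$ slots and $b\geq1$ elements with $a+b=u+1$, such that none of these slots lists any of these elements. For $j=\min(a,b)$ there are at most $2u^{2j}$ choices. Each involves at least $ju/2$ pairs, and so occurs with probability at most $e^{-\zeta j/4}=(n\ell_g)^{-5j}$. Since $u\le n\ell_g$, the total is at most $2\sum_{j\ge1}n^{-3j}\le3n^{-3}$. \qed

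\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $V_j$ be the number of good workers in the group of $I_j$, and let $v_j$ be its mean under $\PP_{\tilde p}$. By Bernstein's inequality, outside an event of probability $2he^{-\lambda}\le C/n$, all groups satisfy
\[
|V_j-v_j|\le\sqrt{2v_j\lambda}+\lambda .
\]
Assume this holds. A complete group has $\sqrt{v_j}\ge\sqrt{m_j}+2\sqrt\lambda$, so
\[
V_j\ge\big(\sqrt{v_j}-\sqrt{\lambda/2}\big)^2-\tfrac32\lambda\ge m_j .
\]
It therefore returns at least $D2^j$ results, which suffices for its batch.

Every group, complete or not, has $v_j\le(\sqrt{m_j}+2\sqrt\lambda)^2+1$. Hence $\ell_gV_j\le D2^j+C(\sqrt{2^j\lambda}+\lambda)$. Let $\tau$ be the sum of these error terms over $0\le j<h$, so that $\tau\le C(\sqrt{\Delta\log n}+\log^2n)$. If $W_G\ge K^*+\tau$, the number of results for the tail is
\[
\ell_gZ_G-\sum_j\ell_gV_j\ \ge\ K^*-Du-D\sum_j2^j\ =\ D(|J_a|-1)+1,
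\]
where the sums run over the small batches outside $U_u$. So the tail reaches its threshold. In particular it has at least one worker, which means that all groups are complete. Thus the plan succeeds. \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Fix a worker and a state, with transition probability $\theta$. By the strong Markov property, the outcomes that follow successive visits to this state are independent Bernoulli$(\theta)$ variables. Their running means $\bar\theta_j$ converge almost surely to $\theta$ and form a reversed martingale. Doob's inequality gives $\EE\sup_{j\ge J}(\bar\theta_j-\theta)^2\le1/J$.

The number of such outcomes seen before round $m$ tends to infinity and stochastically dominates $\mathrm{Bin}(m-1,\delta)$. It is below $\delta(m-1)/2$ with probability at most $e^{-c(m-1)}$. So $\chi_m\to0$ almost surely, each estimate has mean squared error at most $C/m$, and $\EE\chi_m\le C\sqrt{n/m}$.

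For any $p'\in[0,1]^n$, the relative entropy of $\PP_{p'}$ with respect to $\PP_p$ is at most $\sum_i(p'_i-p_i)^2/(p_i(1-p_i))$. By Pinsker's inequality, their total variation distance is at most $C\|p'-p\|_2$. Finally, $\|\hat p-p\|_2\le\chi_m$ and $\|\tilde p-\hat p\|_2\le1/\sqrt n$. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

(a) Here $K^*=4j-1$, so $R_D=\PP(Z\ge2j)$ with $Z\sim\mathrm{Bin}(4j,\frac12)$. As in \cite{pcr}, encode the two halves of the data by separate Lagrange codes, and give each worker one chunk of each. Then $2j-1$ good workers suffice. The gain is $\PP(Z=2j-1)\ge c/\sqrt n$.

(b) Let $\gamma=c_0/\sqrt M$, where $c_0\le1/4$ is chosen last, and draw independent uniform signs $\xi_1,\dots,\xi_{2j}$. Let the states be independent over time. Worker $i$ is good with probability $p_i=\frac12+\gamma\xi_i$ if $i\le2j$, and $p_i=\frac34$ otherwise. Write $\xi(G)=\sum_{i\in G,\,i\le2j}\xi_i$. Then $K^*=10j-1$, $\kappa=j$, and, given the signs,
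\[
\EE W_G\le10j+4\gamma\,\xi(G),\qquad 3|G|\le\operatorname{Var}W_G\le4|G| .
\]
The first bound is an equality when $G$ contains the last $2j$ workers.

A master that knows the signs can fix $G=\{i:p_i>\frac12\}$, give one uncoded chunk to each other worker, and use one Lagrange code on $G$ for the remaining data. This needs storage $4$ and has throughput at least $\PP_p(W_G\ge K^*)$. For this set $0\le\gamma\,\xi(G)\le\sqrt n$, and $\xi(G)$ has mean $j$. The Berry--Esseen theorem therefore gives
\[
\EE_\xi R^*\ge\tfrac12+c\gamma\sqrt n-C/\sqrt n .
\]

Now let $G_m$ be the risky set of the given strategy in round $m\le M$. By Theorem~\ref{thm:round}, \eqref{eq:size} and the Berry--Esseen theorem, its success probability given the signs and the past is at most
\[
\tfrac12+C\gamma\,|\xi(G_m)|/\sqrt n+C\log^2n/\sqrt n .
\]
Given the master's information, $G_m$ is fixed and the signs are independent, with conditional means $\bar\xi_i$. The quantity $\EE|\bar\xi_i|$ equals the total variation distance between $m$ samples of Bernoulli$(\frac12+\gamma)$ and $m$ samples of Bernoulli$(\frac12-\gamma)$. By Pinsker's inequality it is at most $C\gamma\sqrt M$. Hence $\EE|\xi(G_m)|\le\sqrt n+Cn\gamma\sqrt M$. Averaging over the rounds and the signs, and using $\gamma\le1/\sqrt n$, we obtain
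\[
\EE_\xi\big[R^*-\EE(\bar N_M\mid\xi)\big]\ge(cc_0-Cc_0^2)\sqrt{n/M}-C\log^2n/\sqrt n .
\]
The constants do not depend on $c_0$. Taking $c_0$ small, some choice of signs satisfies the claim. \qed

\end{document}
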